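\documentclass[10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\renewcommand{\thesection}{\Roman{section}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\BBC}{\mathbb{C}}
\newcommand{\n}{{\rm n}}
\newcommand{\cc}{{\rm c}}

\title{Adaptive Harmonic Steady-State Control with Ten or More Channels\\
Can Stall Robustly for a Stretched-Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a lower bound on the time that the adaptive harmonic steady-state controller of Kamaldar and Hoagg needs to attenuate a sinusoid. We use the noise-free steady-state model. Fix the controller gains, any nonsingular $m\times m$ frequency response with $m\ge10$, and any nonzero initial residual. For all sufficiently large $\Lambda$, we construct a ball of initial estimates, of radius $\Lambda^{-5}$ and with norms at most $\Lambda$, from which a one-percent reduction of the residual takes more than $\exp(\Lambda^{1/5})$ updates. In contrast, for a single-input single-output system, the attenuation time is polynomial in the size of the initial estimate and its inverse distance from one exceptional ray.
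\end{abstract}

\section{Introduction}

Active noise control \cite{elliott} and helicopter vibration reduction \cite{friedmann} require the cancellation of tones whose frequencies are known but whose transmission paths are uncertain. Harmonic steady-state control adjusts the amplitude and phase of a sinusoidal input at discrete times, and it converges if it is given a sufficiently accurate estimate of the frequency response \cite{patt}.

If no such estimate is available, then one can be generated online. Recursive least squares is used for this purpose in \cite{patt,chandrasekar}, and another online scheme is analyzed by averaging in \cite{pigg}. Kamaldar and Hoagg \cite{kh16} introduced an adaptive harmonic steady-state (AHSS) controller that uses no external excitation. The controller is multivariable. Their convergence theorem covers single-input single-output (SISO) systems and shows that the disturbance is rejected from every initial estimate outside one ray. For a related sampled-data controller, asymptotic results for systems with at least as many controls as measurements are given in \cite{kh20}.

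It is natural to ask how long rejection takes. Slow transients are known in model reference adaptive control, where \cite{jenkins} gives a lower bound on convergence time that is linear in the initial error. For AHSS, the worst case is uninformative, because a zero initial estimate never moves. The relevant question, as in smoothed analysis \cite{spielman}, is whether very slow behavior survives an inverse-polynomial perturbation of the data. For SISO systems it does not: the Lyapunov argument of \cite{kh16} yields a polynomial bound.

In this paper, we show that this bound does not extend to multivariable systems. Consider any nonsingular square system with at least ten channels, any nonzero initial residual, and any fixed gains. For large $\Lambda$, we construct a ball of initial estimates, of radius $\Lambda^{-5}$ and with norms at most $\Lambda$, from which AHSS makes almost no progress for $\exp(\Lambda^{1/5})$ updates. With a smaller radius, the result extends to full-rank systems with additional controls. We are not aware of an earlier lower bound of this kind for adaptive harmonic control.

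The stall is created by the adaptation itself, which drives the determinant of the estimate toward zero at an exponential rate. We make this motion insensitive to perturbations by using the stabilizing effect of oscillation, an idea familiar from the rotating saddle \cite{paul} and vibrational control \cite{meerkov}.

\section{Notation}

Let $\|\cdot\|$ be the 2-norm or its induced matrix norm, and let $\|\cdot\|_{\rm F}$ be the Frobenius norm. We write $\bar z$ for the complex conjugate, $X^*$ for the conjugate transpose, and $\jmath\triangleq\sqrt{-1}$. The letters $C$ and $c$ denote positive constants that may change from line to line. These constants, and those implicit in $O(\cdot)$, are independent of $\Lambda$, of time, and of the point chosen in a ball of data. We write $f\asymp g$ if $cg\le f\le Cg$.

\section{Problem Formulation}

Consider an asymptotically stable linear time-invariant system with $m$ controls and $\ell$ measurements, disturbed at a known frequency. As in \cite{kh16}, we assume that harmonic steady state is reached between updates. Thus, for all $k\ge0$,
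\begin{equation}\label{plant}
y_{k+1}=M_*u_k+\hat d,
\end{equation}
where $u_k\in\BBC^m$, $y_k\in\BBC^\ell$, and $\hat d\in\BBC^\ell$ are the complex amplitudes of the control, the residual, and the disturbance response, and $M_*\in\BBC^{\ell\times m}$ is the unknown frequency response. For $\varepsilon\in(0,1)$, define the \emph{attenuation time}
\[
k_\varepsilon\triangleq\inf\{k\ge1:\|y_k\|\le\varepsilon\|y_1\|\},
\]
where $\inf\emptyset=\infty$. Our objective is to determine whether $k_\varepsilon$ can be bounded polynomially away from a thin set of initial estimates.

\section{Adaptive Harmonic Steady-State Control}

In this section, we recall the controller of \cite{kh16}. Fix gains $\mu,\gamma\in(0,1]$ and $\nu_1,\nu_2>0$. Let $M_k$ be the estimate of $M_*$, and define
\[
s_k\triangleq M_k^*y_{k+1},\qquad
\rho_k\triangleq\frac{\mu}{\nu_1+\|M_k\|_{\rm F}^2},\qquad
g_k\triangleq\frac{\gamma}{\nu_2+\|s_k\|^2},\qquad
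\theta_k\triangleq g_k\|s_k\|^2\in[0,1).
\]
The AHSS controller is
\begin{align}
u_{k+1}&=u_k-\rho_ks_k,\label{control}\\
M_{k+1}&=M_k-\frac{g_k}{\rho_k^2}\big[M_k(u_{k+1}-u_k)-(y_{k+2}-y_{k+1})\big](u_{k+1}-u_k)^*.\label{estimator}
\end{align}
Substituting \eqref{plant} gives the closed-loop system
\begin{equation}\label{loop}
y_{k+2}=y_{k+1}-\rho_kM_*s_k,\qquad M_{k+1}-M_*=(M_k-M_*)(I-g_ks_ks_k^*),
\end{equation}
whose trajectory is determined by the data $(M_*,y_1,M_0)$.

If $M_*$ is square and nonsingular, define
\begin{gather*}
G\triangleq M_*^*M_*,\qquad B_k\triangleq M_k^*M_*,\qquad E_k\triangleq B_k-G,\\
x_k\triangleq M_*^{-1}y_{k+1},\qquad p_k\triangleq Gx_k,\qquad z_k\triangleq g_k(p_k-s_k)^*s_k.
\end{gather*}
Note that $s_k=B_kx_k$ and $\bar z_k=-g_ks_k^*E_kx_k$. The following result expresses \eqref{loop} in these variables. The estimator is a relaxed Broyden update, for which the determinant formula is classical \cite{more}.

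\begin{proposition}\label{prop}
Assume that $M_*$ is square and nonsingular. Then, for all $k\ge0$,
\begin{gather}
x_{k+1}=x_k-\rho_ks_k,\qquad E_{k+1}=(I-g_ks_ks_k^*)E_k,\label{xE}\\
s_{k+1}=(1+\bar z_k)s_k-\rho_kB_{k+1}s_k,\label{srec}\\
\det B_{k+1}=(1+\bar z_k)\det B_k.\label{det}
\end{gather}
\end{proposition}

\begin{proof}
Equation \eqref{xE} restates \eqref{loop}. It implies that $B_{k+1}=B_k(I-g_kx_ks_k^*E_k)$, which yields \eqref{det} and $B_{k+1}x_k=(1+\bar z_k)s_k$. The latter yields \eqref{srec}.
\end{proof}

\section{Attenuation-Time Analysis}

The following result is a quantitative form of \cite[Theorem 3]{kh16}. The proof, which adapts the Lyapunov argument given there, is in Appendix A.

\begin{theorem}\label{siso}
Consider \eqref{loop} with fixed gains and $\ell=m=1$. Let $M_*\ne0$, $y_1\neq0$, and $\varepsilon\in(0,1)$. Then, there exists $C>0$ such that, for all $\Lambda\ge1$ and $\delta\in(0,1]$, and all $M_0$ with $|M_0|\le\Lambda$ whose distance from the ray $\{-tM_*:t\ge0\}$ is at least $\delta$,
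\[
k_\varepsilon\le C\Lambda^6/\delta^4.
\]
\end{theorem}

The next theorem is the main result. The construction is in Section \ref{construction}, and the proof is in Appendix B.

\begin{theorem}\label{main}
Consider \eqref{loop} with fixed gains and $\ell=m\ge10$. Let $M_\n\in\BBC^{m\times m}$ be nonsingular, let $y_\n\in\BBC^m\backslash\{0\}$, and let $\varepsilon\in(0,1)$. Then, for all sufficiently large $\Lambda$, there exists $M_\cc\in\BBC^{m\times m}$ with $\|M_\cc\|\le\Lambda/3$ such that all data satisfying
\begin{equation}\label{ball}
\max\{\|M_*-M_\n\|,\ \|y_1-y_\n\|,\ \|M_0-M_\cc\|\}\le\Lambda^{-5}
\end{equation}
yield $k_\varepsilon>\exp(\Lambda^{1/5})$.
\end{theorem}

For example, Theorem \ref{main} applies with $M_\n=I$ and $\varepsilon=0.99$. The ball \eqref{ball} contains estimates whose smallest singular value is at least $\Lambda^{-5}$. Thus, the stall is far longer than any power of their condition number. Additional controls do not prevent it.

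\begin{corollary}\label{wide}
Theorem \ref{main} holds for $m\ge\ell\ge10$ and $M_\n\in\BBC^{\ell\times m}$ of rank $\ell$, with $\Lambda/3$ replaced by $\Lambda/2$ and $\Lambda^{-5}$ replaced by $\Lambda^{-12}$.
\end{corollary}

\begin{proof}
Suppose that $M_0=M_0'U^*$, where $U\in\BBC^{m\times\ell}$ and $U^*U=I$. Then, \eqref{loop} implies that $M_k=M_k'U^*$, where $(y_{k+1},M_k')$ is the trajectory for the square data $(M_*U,y_1,M_0')$.

Choose $U_\n$ such that $U_\n^*U_\n=I$ and $M_\n U_\n$ is nonsingular, and apply Theorem \ref{main} to $M_\n U_\n$. Let $M'$ be obtained from the resulting center by adding $\Lambda^{-5}/2$ to each singular value, and take $M'U_\n^*$ as the new center. If $\|M_0-M'U_\n^*\|\le\Lambda^{-12}$, then $(M')^{-1}M_0=U_\n^*+O(\Lambda^{-7})$. The polar decomposition of this matrix gives $M_0=M_0'U^*$ with $U=U_\n+O(\Lambda^{-7})$ and $M_0'=M'+O(\Lambda^{-6})$. Thus, the square data satisfy \eqref{ball} for large $\Lambda$.
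\end{proof}

The next result shows that Theorem \ref{siso} cannot be extended by replacing the ray with a more complicated algebraic set.

\begin{corollary}
Fix the gains, $\varepsilon\in(0,1)$, $y_1\ne0$, and $M_*$ of rank $\ell$, where $m\ge\ell\ge10$. Let $\mathcal R$ be the zero set of a nonzero polynomial $f$ in the real and imaginary parts of the entries of $M_0$. Then, no polynomial in $\Lambda$ and $1/\delta$ bounds $k_\varepsilon$ for all $M_0$ with $\|M_0\|\le\Lambda$ and ${\rm dist}(M_0,\mathcal R)\ge\delta$.
\end{corollary}

\begin{proof}
Consider the ball of estimates in Corollary \ref{wide}, and let $M_0$ maximize $|f|$ on the concentric ball of half the radius. Translate and rescale the larger ball to the unit ball. Since all norms on polynomials of bounded degree are equivalent, $\|\nabla f\|\le C\Lambda^{12}|f(M_0)|$ on the larger ball. Thus, ${\rm dist}(M_0,\mathcal R)\ge c\Lambda^{-12}$, whereas $k_\varepsilon>\exp(\Lambda^{1/5})$.
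\end{proof}

These results do not assert that $y_k$ fails to converge. We do not estimate how large $\Lambda$ must be, and we do not claim that the exponents or the number ten are optimal. Since the gains are fixed as $\Lambda$ grows, the rule $\nu_1=\nu_2=0.1\|M_0\|_{\rm F}^2$ used in the examples of \cite{kh16} is not covered.

\section{Construction of the Initial Estimate}\label{construction}

We first describe the idea. Define $\kappa\triangleq\gamma/\nu_2$. If $\rho_k\approx h$ is small and $s_k\approx hS(t)$, where $t$ advances by $h$ at each update, then $B_k$ and $p_k$ are nearly constant, and \eqref{srec} resembles
\begin{equation}\label{ode}
\dot S=\bar ZS-BS,\qquad Z=\kappa p^*S.
\end{equation}
By \eqref{det}, the determinant decays exponentially if ${\rm Re}\,Z$ has negative mean. We construct a solution of \eqref{ode} that has this property on an infinite time interval, is only polynomially sensitive to errors, and ends by blowing up. In the closed loop, the blow-up is a burst of adaptation. The burst stabilizes the unstable modes but leaves the determinant extremely small.

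\subsection*{A. An explicit solution}

Let $a\in(0,1)$ and $\lambda>0$. For $t<0$, define $\alpha(t)\triangleq1+1/|t|$ and
\[
\varphi\triangleq1+ae^{\jmath t},\qquad
\psi\triangleq\frac{\dot\varphi}{\varphi}+2\frac{\dot{\bar\varphi}}{\bar\varphi},\qquad
\chi\triangleq-te^{\lambda t}\varphi^2\bar\varphi,\qquad
Z\triangleq-\frac1t-\lambda-\psi.
\]
Then, $\dot\chi=-\bar Z\chi$, $|\chi|\asymp|t|e^{\lambda t}$, $|Z|\le C\alpha$, and $|\dot Z|\le C\alpha^2$. Define
\begin{equation}\label{F}
F\triangleq Z\chi=e^{\lambda t}\big[(1+\lambda t)\varphi^2\bar\varphi+t(\varphi\bar\varphi\dot\varphi+2\varphi^2\dot{\bar\varphi})\big].
\end{equation}
The last expression is defined for all real $t$ and satisfies $F(0)=(1+a)^3>0$. It is a linear combination of the eight functions $e^{(\lambda+\jmath i)t}$ and $te^{(\lambda+\jmath i)t}$, where $i\in\{-1,0,1,2\}$.

\begin{lemma}\label{elliptic}
There exist $a\in(0,1)$ and $\lambda>0$ such that the transition operator $\Phi$ of the real-linear equation $\dot\xi=\bar Z\bar\xi$ on $\BBC$ satisfies, for all $t'\le t<0$,
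\[
\|\Phi(t,t')\|\le C\alpha(t)/\alpha(t').
\]
\end{lemma}

\begin{proof}
Let $\Phi_\infty$ be the transition operator over $[0,2\pi]$ of $\dot\xi=-(\lambda+\bar\psi)\bar\xi$. The function $\psi$ has zero mean, and $\psi=\jmath a(e^{\jmath t}-2e^{-\jmath t})+O(a^2)$. For $\lambda=0$, two Picard iterations give
\[
\Phi_\infty\xi=\xi+\xi\int_0^{2\pi}\bar\psi(t)\int_0^t\psi(t')\,{\rm d}t'\,{\rm d}t+O(a^3|\xi|)=(1+6\pi\jmath a^2)\xi+O(a^3|\xi|).
\]
Thus, the real quadratic form ${\rm Im}(\bar\xi\,\Phi_\infty\xi)$ is positive definite for small $a$. Fix such an $a$, and fix $\lambda>0$ small enough that the form remains positive definite.

For $i\ge1$, define $\Phi_i\triangleq\Phi(-2\pi i,-2\pi(i+1))$ and $\mathcal Q_i(\xi)\triangleq{\rm Im}(\bar\xi\,\Phi_i\xi)$. Since $\xi\mapsto\bar Z\bar\xi$ has zero trace on $\mathbb R^2$, the map $\Phi_i$ preserves oriented area, and thus $\mathcal Q_i(\Phi_i\xi)=\mathcal Q_i(\xi)$. The term $1/t$ changes by $O(i^{-2})$ from one period to the next. Therefore, $\Phi_i\to\Phi_\infty$ and $\|\Phi_{i+1}-\Phi_i\|\le Ci^{-2}$. It follows that, for all $i$ beyond some $i_0$, the forms $\mathcal Q_i$ are uniformly positive definite and $\mathcal Q_i\le(1+Ci^{-2})\mathcal Q_{i+1}$. Thus, $\Phi(t,t')$ is bounded for $t'\le t\le-2\pi i_0$. On $[-2\pi i_0,0)$, we have $|Z|\le1/|t|+C$, and Gronwall's inequality gives $\|\Phi(t,t')\|\le C|t'|/|t|$. Combining the two bounds proves the result.
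\end{proof}

For the remainder of this paper, $a$ and $\lambda$ are given by Lemma \ref{elliptic}.

\subsection*{B. Realization for a given system}

Define $G_\n\triangleq M_\n^*M_\n$, $x_\n\triangleq M_\n^{-1}y_\n$, and $p_\n\triangleq M_\n^*y_\n$, and let $\varepsilon'\in(\varepsilon,1)$. Choose an 8-dimensional subspace $V\subset\BBC^m$ such that $M_\n V$ is nearly, but not exactly, orthogonal to $y_\n$. Specifically,
\begin{equation}\label{V}
Pp_\n\ne0,\qquad \min_{x\in x_\n+V}\|M_\n x\|>\varepsilon'\|y_\n\|,
\end{equation}
where $P$ is the orthogonal projector onto $V$. Note that $x_\n\notin V$. Define $Q\triangleq I-P$, $G_V\triangleq PG_\n|_V$, and $\delta_V\triangleq\lambda_{\min}(G_V)/10$.

\begin{lemma}\label{realize}
There exist an operator $H$ on $V$ with $\|H-G_V\|\le\delta_V$ and nonzero $v\in V$ and $q\in V$ such that $B_V\triangleq H+vq^*$ satisfies, for all $t\in\mathbb R$,
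\[
\kappa p_\n^*e^{-tB_V}v=F(t),\qquad \|e^{-tB_V}\|\le C(1+|t|)e^{\lambda t}.
\]
\end{lemma}

\begin{proof}
The Laplace transform of $F$ is $f(\zeta)/\Delta(\zeta)$, where $\Delta(\zeta)\triangleq\prod_{i=-1}^2(\zeta-\lambda-\jmath i)^2$ and $f$ is a nonzero polynomial of degree at most 7. Since $Pp_\n\ne0$, there is a Hermitian $H$ within $\delta_V$ of $G_V$ whose eigenvalues $a_i$ are distinct, whose eigenvectors are not orthogonal to $p_\n$, and for which $f(-a_i)\ne0$. Define $\Delta_H(\zeta)\triangleq\det(\zeta I+H)$. By partial fractions, there exists $v$ such that $\kappa p_\n^*(\zeta I+H)^{-1}v=f/\Delta_H$, and all coordinates of $v$ in the eigenbasis of $H$ are nonzero. Thus, there exists $q$ such that $1+q^*(\zeta I+H)^{-1}v=\Delta/\Delta_H$. It follows that $\det(\zeta I+B_V)=\Delta$ and $\kappa p_\n^*(\zeta I+B_V)^{-1}v=f/\Delta$, which imply both statements.
\end{proof}

Define $w(t)\triangleq e^{-tB_V}v$ and $S\triangleq w/\chi$. Then, $S$ solves \eqref{ode} with $B=B_V$ and $p=p_\n$, and $\|S\|\le C\alpha$.

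Since $m\ge10$, the subspace $W\triangleq(V+\BBC x_\n)^\perp$ is nonzero. Let $P_W$ be its orthogonal projector, and fix $r\in W\backslash\{0\}$ such that $\|v\|\|r\|\|M_\n^{-1}\|\le1/4$. Let $B'$ be the matrix that equals $B_V$ on $V$, equals $\nu_1I$ on $W$, and annihilates $x_\n$. Define
\begin{gather}
B_\cc\triangleq B'+\Lambda vr^*,\qquad
h\triangleq\frac{\mu}{\nu_1+\|B_\cc M_\n^{-1}\|_{\rm F}^2}\asymp\Lambda^{-2},\qquad
N\triangleq\Lambda^{2/9},\nonumber\\
M_\cc^*\triangleq\Big(B_\cc+\frac{hS(-N)x_\n^*}{\|x_\n\|^2}\Big)M_\n^{-1}.\label{center}
\end{gather}
Then, $\|M_\cc\|\le\Lambda/4+C$ and $M_\cc^*y_\n=hS(-N)$. The term $\Lambda vr^*$ does not affect the dynamics on $V$. It keeps the step size near $h$ until the burst removes it.

\section*{Appendix A: Proof of Theorem \ref{siso}}

\begin{proof}
It follows from \eqref{loop} that $M_k=tM_0+(1-t)M_*$ for some $t\in(0,1]$. Thus, $|M_k|\ge t\delta$ and $|M_k|\ge|M_*|-t(\Lambda+|M_*|)$, which imply that $|M_k|\ge\varrho\triangleq c\delta/\Lambda$, where we take $\varrho\le1$. Define $\tilde M_k\triangleq M_k-M_*$ and $f_k\triangleq|y_{k+1}|^2/(1+|y_{k+1}|^2)$. Then,
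\[
|\tilde M_k|^2-|\tilde M_{k+1}|^2\ge\theta_k|\tilde M_k|^2\ge c\varrho^2f_k|\tilde M_k|^2,
\]
and thus $\sum_kf_k|\tilde M_k|^2\le C\Lambda^2/\varrho^2$. Next, $\rho_k|M_k|^2\le1$ implies that $|1-\rho_kM_*\bar M_k|^2\le1-\rho_k|M_k|^2+\rho_k|\tilde M_k|^2$. Therefore,
\[
\ln\frac{1+|y_{k+2}|^2}{1+|y_{k+1}|^2}\le f_k\big(-c\varrho^2+|\tilde M_k|^2/\nu_1\big).
\]
Summing gives $\sum_kf_k\le C\Lambda^2/\varrho^4$. The result follows because $f_k\ge c$ whenever $|y_{k+1}|>\varepsilon|y_1|$.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{main}}

\begin{proof}
Let $M_\cc$ be given by \eqref{center}, let the data satisfy \eqref{ball}, and let $\Lambda$ be large. Define $T\triangleq P+\Lambda Q$, the vector norm $\|x\|_T\triangleq\|Tx\|\ge\|x\|$, and its induced norm $\|X\|_T\triangleq\|TXT^{-1}\|$. With respect to $V\oplus V^\perp$, the matrix $TB_\cc T^{-1}$ is block upper triangular. Its diagonal blocks are $B_V$ and $\nu_1P_W$, and its off-diagonal block is bounded. Since $\lambda>0$, Lemma \ref{realize} implies that
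\begin{equation}\label{semigroup}
\|B_\cc\|_T\le C,\qquad \|e^{-tB_\cc}\|_T\le C(1+t)e^{\lambda t}\quad\text{for all }t\ge0.
\end{equation}
Since $\|TM_\cc^*\|\le C\Lambda$, it follows from \eqref{ball} and \eqref{center} that
\begin{equation}\label{initial}
\|T(B_0-B_\cc)\|\le Ch,\qquad \|s_0-hS(-N)\|_T\le Ch^2.
\end{equation}
Define $\Psi_0\triangleq I$ and $\Psi_{k+1}\triangleq(I-g_ks_ks_k^*)\Psi_k$. Then, $\|\Psi_k\|\le1$ and
\begin{equation}\label{Epsi}
E_k=\Psi_kE_0,\qquad E_0=\Lambda vr^*+B'-G_\n+O(h).
\end{equation}
Thus, $\|E_k\|\le C\Lambda$ and $\|E_kT^{-1}\|\le C$, and \eqref{xE} implies that
\begin{equation}\label{increments}
\|B_{k+1}-B_k\|_T\le C\|s_k\|_T^2,\qquad \|M_{k+1}-M_k\|\le C\Lambda\|s_k\|^2.
\end{equation}

Define $\sigma_0\triangleq h/\chi(-N)$, $\sigma_{k+1}\triangleq(1+\bar z_k)\sigma_k$, and $w_k\triangleq s_k/\sigma_k$. The inductions below show that $\sigma_k\ne0$ whenever $w_k$ is used. Proposition \ref{prop} gives
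\begin{equation}\label{wrec}
w_{k+1}=w_k-\frac{\rho_k}{1+\bar z_k}B_{k+1}w_k,\qquad
\det B_k=\frac{\sigma_k}{\sigma_0}\det B_0.
\end{equation}

\medskip\noindent\textit{Step 1: The trajectory follows the explicit solution.}
Define $t_k\triangleq-N+kh$ and $\alpha_k\triangleq\alpha(t_k)$, and let $k_1$ be the largest $k$ such that $t_k\le-1/\Lambda$. For $k\le k_1$, we have $\alpha_k\le2\Lambda$ and
\begin{equation}\label{sums}
h\sum_{j\le k}\alpha_j\le CN,\qquad h\sum_{j\le k}\alpha_j^2\le C(N+\alpha_k),\qquad h\sum_{j\le k}\frac1{|t_j|\alpha_j}\le C\ln N.
\end{equation}
Write $\sigma_k=he^{\xi_k}/\chi(t_k)$, where $\xi_0=0$ and
\begin{equation}\label{xirec}
\xi_{k+1}=\xi_k+\ln(1+\bar z_k)-\int_{t_k}^{t_{k+1}}\bar Z(t)\,{\rm d}t.
\end{equation}
We show by induction that, for all $j\le k_1$,
\begin{equation}\label{hyp}
|\xi_j|\le\Lambda^{-21/20}\alpha_j,\qquad \|w_j-w(t_j)\|_T\le\Lambda^{-1}e^{\lambda t_j}.
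\end{equation}
This holds for $j=0$, because \eqref{initial} gives $\|w_0-w(t_0)\|_T\le ChNe^{\lambda t_0}$.

Assume that \eqref{hyp} holds for all $j\le k$, where $k<k_1$. For these $j$, we have $|\xi_j|\le1$, $\|w_j\|_T\le C(1+|t_j|)e^{\lambda t_j}$, and $\|s_j\|_T\le Ch\alpha_j$. It follows from \eqref{initial}, \eqref{increments}, and \eqref{sums} that
\begin{equation}\label{drift}
\sum_{i\le j}\|s_i\|_T^2+\|B_{j+1}-B_\cc\|_T+|\rho_j/h-1|\le Ch(N+\alpha_j).
\end{equation}
In particular, $\rho_j\le2h$. Thus, $\|p_j-p_\n\|\le ChN$ and $|z_j|\le Ch\alpha_j\le1/2$. Now, \eqref{wrec} implies that
\[
\|w_{j+1}-e^{-hB_\cc}w_j\|_T\le Ch^2N\alpha_j\|w_j\|_T\le Ch^2N^2\alpha_je^{\lambda t_j}.
\]
Since $w(t_{j+1})=e^{-hB_\cc}w(t_j)$, variation of constants with \eqref{semigroup} and \eqref{sums} gives
\begin{equation}\label{werror}
\|w_j-w(t_j)\|_T\le ChN^4e^{\lambda t_j}\le C\Lambda^{-10/9}e^{\lambda t_j},\qquad j\le k+1.
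\end{equation}
Next, $g_j=\kappa+O(\|s_j\|^2)$, $\kappa p_\n^*w=Z\chi$, and \eqref{werror} imply that, for $j\le k$,
\[
z_j=\kappa p_\n^*s_j+O(h^2N\alpha_j^2)=he^{\xi_j}Z(t_j)+O\big(h^2N^4/|t_j|+h^2N\alpha_j^2\big).
\]
The integral in \eqref{xirec} at step $j$ equals $h\bar Z(t_j)+O(h^2\alpha_j^2)$. Furthermore, $\Phi(t_{j+1},t_j)\xi=\xi+h\bar Z(t_j)\bar\xi+O(h^2\alpha_j^2|\xi|)$. Therefore,
\[
\xi_{j+1}=\Phi(t_{j+1},t_j)\xi_j+O\big(h\alpha_j|\xi_j|^2+h^2N^4/|t_j|+h^2N\alpha_j^2\big).
\]
Lemma \ref{elliptic}, \eqref{sums}, and \eqref{hyp} now yield
\[
\frac{|\xi_{k+1}|}{\alpha_{k+1}}\le C\sum_{j\le k}\Big(h|\xi_j|^2+\frac{h^2N^4}{|t_j|\alpha_j}+h^2N\alpha_j\Big)\le C\big(\Lambda^{-11/10}+\Lambda^{-10/9}\ln\Lambda\big)\le\Lambda^{-21/20}.
\]
Together with \eqref{werror}, this completes the induction.

Since $t_{k_1}=-1/\Lambda+O(h)$ and $|\xi_{k_1}|\le2\Lambda^{-1/20}$, we have $\sigma_{k_1}=h\Lambda(1+a)^{-3}(1+o(1))$. Thus, ${\rm Re}\,\sigma_{k_1}\asymp|\sigma_{k_1}|\asymp1/\Lambda$. The estimates above also give
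\begin{equation}\label{entry}
\|w_{k_1}-v\|_T+\|B_{k_1}-B_\cc\|_T+\|\Psi_{k_1}-I\|+\|p_{k_1}-p_\n\|+\sum_{j<k_1}\rho_j\|s_j\|_T\le C/\Lambda.
\end{equation}

\medskip\noindent\textit{Step 2: The burst removes the large part of the estimate.}
Let $R\ge1$ be a large constant, which is chosen below. In this step, $C$ and $c$ are independent of $R$, and $\Lambda\ge R$. For $k\ge k_1$, define
\[
\beta_k\triangleq\prod_{j=k_1}^{k-1}(1-\theta_j),\qquad
\tau_k\triangleq1-\beta_k+\frac1\Lambda,\qquad
L_k\triangleq\sum_{j=k_1}^{k-1}\big(\|w_{j+1}-w_j\|_T+\rho_j\|s_j\|_T\big).
\]
Let $K\le\infty$ be the first index such that $\Lambda\beta_K<R$. The definition of $z_j$ implies that
\begin{equation}\label{convex}
\sigma_{j+1}=(1-\theta_j)\sigma_j+\theta_jb_j,\qquad b_j\triangleq w_j^*p_j/\|w_j\|^2.
\end{equation}
Define $b\triangleq v^*p_\n/\|v\|^2=F(0)/(\kappa\|v\|^2)>0$. By \eqref{entry}, there is a constant $\delta_0>0$, independent of $R$, such that $L_k\le\delta_0$ implies
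\begin{equation}\label{close}
\|w_j-v\|_T\le\|v\|/2,\qquad|b_j-b|\le b/2,\qquad k_1\le j\le k.
\end{equation}
We show by induction that $L_k\le\delta_0$ for all $k\le K$. Note that $L_{k_1}=0$. Assume that $L_k\le\delta_0$, where $k_1\le k<K$.

First, we bound the step sizes. By \eqref{convex}, $\sigma_j$ is a convex combination of $\sigma_{k_1}$, with weight $\beta_j$, and $b_{k_1},\ldots,b_{j-1}$. Thus, ${\rm Re}\,\sigma_j\asymp|\sigma_j|\asymp\tau_j$ for $k_1\le j\le k+1$. Since $\tau_j$ is nondecreasing and at most 2, it follows that
\[
|1+z_j|\ge c,\qquad\|s_j\|_T\le C,\qquad\theta_j\ge c\tau_j^2,\qquad k_1\le j\le k.
\]
If $\beta_j\ge1/2$, then $\tau_{j+1}\ge\tau_j+c\tau_j^2$, and thus $1/\tau_{j+1}\le1/\tau_j-c$. Since $1/\tau_{k_1}=\Lambda$, there are at most $C\Lambda$ such indices. If $\beta_j<1/2$, then $\beta_{j+1}\le(1-c)\beta_j$. Since $\Lambda\beta_k\ge R\ge1$, the two cases give
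\begin{equation}\label{betasum}
\sum_{j=k_1}^k(\Lambda\beta_j)^{-1}\le C.
\end{equation}
The smallest singular value of $I-g_js_js_j^*$ is $1-\theta_j$. Thus, \eqref{Epsi} and \eqref{entry} imply that $\|E_j\|\ge\beta_j\|E_{k_1}\|\ge c\Lambda\beta_j$. Since $\|E_j\|^2\le C(\nu_1+\|M_j\|_{\rm F}^2)$, we have $\rho_j\le C(\Lambda\beta_j)^{-2}$, and \eqref{betasum} yields
\begin{equation}\label{rhosum}
\sum_{j=k_1}^k\rho_j\le C/R,\qquad\sum_{j=k_1}^k\beta_j\rho_j\le C/\Lambda.
\end{equation}

Next, we bound $B_j$. Define $\eta_j\triangleq\|w_j^*E_jT^{-1}\|\le C$. Since $w_j^*E_{j+1}=(1-\theta_j)w_j^*E_j$, we have $\eta_{j+1}\le(1-\theta_j)\eta_j+C\|w_{j+1}-w_j\|$ for $j<k$. Summing gives $\sum_{j=k_1}^k\theta_j\eta_j\le C$. Note that
\begin{equation}\label{Binc}
T(B_{j+1}-B_j)T^{-1}=-\theta_j(Tw_j)(w_j^*E_jT^{-1})/\|w_j\|^2.
\end{equation}
Thus, \eqref{entry} and \eqref{close} imply that $\|B_{j+1}\|_T\le C$ for $k_1\le j\le k$. It follows from \eqref{wrec} that $\|w_{j+1}-w_j\|_T\le C\rho_j$, and \eqref{rhosum} gives $L_{k+1}\le C/R$. For large $R$, this completes the induction. Each term in \eqref{betasum} is at least $1/\Lambda$, so $K$ is finite.

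We now record the properties of the state at step $K$. The identity
\[
\Psi_{j+1}v-\beta_{j+1}w_{j+1}=(I-g_js_js_j^*)(\Psi_jv-\beta_jw_j)+\beta_{j+1}(w_j-w_{j+1}),
\]
together with \eqref{entry} and \eqref{rhosum}, gives $\|\Psi_Kv-\beta_Kw_K\|\le C/\Lambda$. For $k_1\le j\le K$, we have $\Lambda\|Qw_j\|\le\|w_j-v\|_T\le C/R$, and thus $\|g_js_js_j^*Q\|\le C\theta_j/\Lambda$. Furthermore, $\sum_{j=k_1}^{K-1}\theta_j\le1-\ln\beta_{K-1}\le1+\ln\Lambda$. Telescoping $\Psi_KQ-Q$ and using \eqref{Epsi}, we obtain
\begin{equation}\label{out1}
\|\Psi_Kv\|\le CR/\Lambda,\qquad\|\Psi_KQ-Q\|\le C(\ln\Lambda)/\Lambda,\qquad\|E_K\|\le CR.
\end{equation}
Multiplying \eqref{Binc} by $Q$ on both sides and summing gives $\|QB_KQ-\nu_1P_W\|\le C/R$. Fix $R$ large enough that this bound is at most $\nu_1/4$. The bounds on $\|B_K\|_T$, $\|s_K\|_T$, and $\sum_{j<K}\rho_j\|s_j\|_T$ imply that $\|x_K\|\le C$ and
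\begin{equation}\label{out2}
\|QB_KP\|+\|Qs_K\|+\max_{j\le K}\|Q(x_j-x_\n)\|\le C/\Lambda.
\end{equation}
Finally, $|\sigma_K|\le C$ and $|\sigma_0|\ge che^{\lambda N}/N$, so \eqref{wrec} yields
\begin{equation}\label{tiny}
|\det B_K|\le C\Lambda^{m+3}\exp(-\lambda\Lambda^{2/9}).
\end{equation}

\medskip\noindent\textit{Step 3: The trajectory approaches an equilibrium with a large residual.}
Suppose that the theorem is false. Then, there is a sequence of values $\Lambda\to\infty$ and of data satisfying \eqref{ball} for which $k_\varepsilon\le\exp(\Lambda^{1/5})$. Regard \eqref{xE} as a continuous map of the state $(M_*,x,B)$, in which $M_*$ is constant. By Step 2, along a subsequence, $(M_*,x_K,B_K)$ converges to a state $(M_\n,\hat x_0,\hat B_0)$. Let hats denote the trajectory that starts at this state. We claim that, for all $k\ge0$,
\begin{equation}\label{limit}
\begin{gathered}
\hat x_k\in x_\n+V,\qquad\hat s_k\in V,\qquad\hat B_kV\subset V,\qquad\det\hat B_k=0,\\
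\|\hat B_k|_V-G_V\|\le\delta_V,\qquad\|Q\hat B_kQ-\nu_1P_W\|\le\nu_1/4.
\end{gathered}
\end{equation}
It follows from \eqref{Epsi} that
\[
PE_KP=P\Psi_K\big[(H-G_V)P+vq^*-QG_\n P\big]+O(h),
\]
so \eqref{out1} gives $\|P\hat E_0P\|\le\delta_V$. The other statements for $k=0$ follow from \eqref{out2}, \eqref{tiny}, and the choice of $R$. If $\hat s_k\in V$, then $Q\hat B_{k+1}=Q\hat B_k$ and $P\hat E_{k+1}P=(I-\hat g_k\hat s_k\hat s_k^*)P\hat E_kP$. Thus, \eqref{limit} follows from Proposition \ref{prop} by induction.

Since $\|\hat E_k\|$ is nonincreasing, $\hat\rho_k\ge c$. Also, $0.9\|G_V\|\le\|\hat B_kP\|\le\|\hat M_k\|\|G_V\|^{1/2}$, which implies that $\hat\rho_k\|G_V\|\le5/4$. Therefore, for all $j,k\ge0$,
\begin{equation}\label{contract}
\|(I-\hat\rho_k\hat B_j)|_V\|\le\max\{1-9\hat\rho_k\delta_V,\,3/8\}\le1-c.
\end{equation}
Since $\hat x_{k+1}-\hat x_0=(I-\hat\rho_k\hat B_k)(\hat x_k-\hat x_0)-\hat\rho_k\hat B_k\hat x_0$ and $\hat x_k-\hat x_0\in V$, it follows that $\hat x_k$ is bounded. Next, \eqref{xE} gives $\sum_k\hat g_k\|\hat s_k^*\hat E_k\|^2\le\|\hat E_0\|_{\rm F}^2$, and thus $\hat z_k\to0$. By \eqref{srec} and \eqref{contract}, $\hat s_k\to0$ geometrically. Therefore, $(\hat x_k,\hat B_k,\hat\rho_k)$ converges to a limit $(x_\infty,B_\infty,\rho_\infty)$, which satisfies $B_\infty x_\infty=0$, \eqref{limit}, and \eqref{contract}.

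The matrix $B_\infty$ is singular and block upper triangular, and its block on $V$ is nonsingular. On $V^\perp$, the Hermitian operator $\nu_1P_W$ has a simple zero eigenvalue, and its other eigenvalues equal $\nu_1$. By the Bauer--Fike theorem and continuity of eigenvalues, the second diagonal block of $B_\infty$ has exactly one eigenvalue within $\nu_1/4$ of zero, and the rest are within $\nu_1/4$ of $\nu_1$. Thus, zero is an algebraically simple eigenvalue of $B_\infty$. Let $\Pi$ be its spectral projector. Since $0<\rho_\infty\nu_1\le1$, the matrix $\Gamma\triangleq I-\rho_\infty B_\infty-\Pi$ has spectral radius less than 1.

\medskip\noindent\textit{Step 4: The trajectory remains near this equilibrium.}
Choose a norm $\|\cdot\|_\Gamma$ in which $\Gamma$ is a strict contraction. The adjugate ${\rm adj}\,B_\infty$ is a nonzero multiple of $\Pi$, and $({\rm adj}\,B_k)s_k=(\det B_k)x_k$. Together with \eqref{srec}, this shows that
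\[
\|\Pi s_k\|\le C|\det B_k|+o(1)\|s_k\|,\qquad \|s_{k+1}-\Gamma s_k-\Pi s_k\|\le o(1)\|s_k\|,
\]
where $o(1)$ tends to zero as $(M_*,x_k,B_k)\to(M_\n,x_\infty,B_\infty)$. Using also \eqref{V}, we obtain a bounded neighborhood $\mathcal U$ of this equilibrium on which
\begin{equation}\label{local}
\|s_{k+1}\|_\Gamma\le(1-c)\|s_k\|_\Gamma+C|\det B_k|,\qquad\|M_*x_k\|>\varepsilon'\|y_\n\|.
\end{equation}
On $\mathcal U$, one update changes the state by at most $C\|s_k\|$ and multiplies $|\det B_k|$ by at most $1+C\|s_k\|$.

Let $K'\triangleq K+J$, where $J$ is chosen below, and define $\Sigma_k\triangleq\sum_{j=K'}^k\|s_j\|$. There exists $\delta_1>0$, independent of $J$, with the following property. If the state at step $K'$ is within $\delta_1$ of the equilibrium and $\Sigma_k\le\delta_1$, then, for $K'\le j\le k+1$, the state lies in $\mathcal U$ and $|\det B_j|\le2|\det B_{K'}|$. In this case, summing \eqref{local} gives
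\begin{equation}\label{final}
\Sigma_{k+1}\le C_1\|s_{K'}\|+C_1(k+1)|\det B_{K'}|,
\end{equation}
where $C_1\ge1$ is independent of $J$.

By Step 3 and continuity, we can fix $J$ such that, for all large $\Lambda$ in the subsequence, the state at step $K'$ is within $\delta_1$ of the equilibrium and $C_1\|s_{K'}\|\le\delta_1/2$. Since $J$ is fixed, \eqref{det} implies that $|\det B_{K'}|\le C|\det B_K|$. Since $2/9>1/5$, it follows from \eqref{tiny} that, for large $\Lambda$, the last term in \eqref{final} is at most $\delta_1/2$ for all $k\le\exp(\Lambda^{1/5})$. By induction, the state lies in $\mathcal U$ for $K'\le k\le\exp(\Lambda^{1/5})$, and thus $\|y_{k+1}\|=\|M_*x_k\|>\varepsilon'\|y_\n\|$ for these $k$.

For large $\Lambda$, the same inequality holds for $k\le K$ by \eqref{V} and \eqref{out2}. It holds for $K\le k\le K'$ by \eqref{V}, \eqref{limit}, and continuity. Since $\varepsilon'\|y_\n\|>\varepsilon\|y_1\|$ for large $\Lambda$, it follows that $k_\varepsilon>\exp(\Lambda^{1/5})$, which is a contradiction.
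\end{proof}

\end{document}
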